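# How fast may the pseudo mean move? An exact convergence criterion for optimistic mean-variance value iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discounted mean-variance optimization in Markov decision processes (MDPs) can be organized as an inner standard MDP and an outer update of a scalar pseudo mean. Optimistic value iteration moves the pseudo mean before the inner problem is solved, and its convergence was left open by Ma, Ma and Xia. We show that it can cycle on a three-state MDP with a unique local optimum. We then determine exactly which schedules of step sizes and inner-loop lengths solve every MDP whose local optima share one mean. A schedule does so if and only if it has stretches of arbitrarily large total step size and arbitrarily small autocorrelation. Every other schedule fails on an open set of MDPs. With several local optima, even the usual two-timescale step sizes can drive the pseudo mean to a strict local *minimum* of the outer objective, again on an open set. Finally, we show that maintaining two moments and adding one comparison per state restores convergence with a full update after every sweep.

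## 1. Introduction

Since Markowitz (1952), variance has been a standard way to weigh risk against profit. In an MDP, one may penalize the variability of the reward over the whole course of the process, as proposed by Filar et al. (1989). Deviations are then measured from a mean that depends on the entire policy, so dynamic programming does not apply directly.

A remedy is to replace the unknown mean by a scalar *pseudo mean*. Xia (2016, 2020) uses this idea to obtain convergent policy iterations for average MDPs. Zhang et al. (2021) reach a similar scheme through Fenchel duality and prove monotone improvement when the inner MDP is solved exactly. Xia and Ma (2023) describe the outer objective as a piecewise quadratic function and search it globally, also with exact inner solutions. Gosavi (2014) studies step-size-based iterations for the average problem under additional assumptions.

For discounted MDPs, Ma et al. (2022) place such methods in a bilevel framework. Its variant with the cheapest iterations is *optimistic value iteration* (OVI), which updates the pseudo mean after every Bellman sweep. They analyze the standard value iteration and leave the optimistic one open. We ask a broader question: **on which schedules may the pseudo mean be moved?**

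General theories supply sufficient conditions. Slow outer updates are the subject of two-timescale approximation (Borkar, 1997) and of single-loop bilevel optimization (Hong et al., 2020; Suonperä and Valkonen, 2026). The mean estimate in OVI is a derivative propagated along a nonsmooth iteration, which Bolte et al. (2022) analyze for a fixed parameter. On the negative side, Chen (2026) and Oliviers and Vinnicombe (2026) give counterexamples for risk-neutral Monte Carlo optimistic policy iteration that exploit unequal update frequencies. The sweeps studied here are synchronous and exact, and all errors come from the motion of the pseudo mean. We know of no earlier necessary and sufficient condition in this setting.

This paper makes three contributions. First, we characterize the schedules that solve all MDPs whose local optima share one mean (Theorem 3.3). The criterion does not depend on the discount factor or the risk aversion, and no periodic schedule meets it. Second, we show that with several local optima every slowly varying vanishing schedule can be captured by a local minimum (Theorem 3.5). Third, we give a safeguarded iteration that needs no schedule (Theorem 3.6).

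Section 2 sets up the problem and Section 3 proves these results. Section 4 gives a small example, and Section 5 concludes.

## 2. Problem formulation

Let $\mathcal M=\langle S,A,r,p,\mu,\alpha\rangle$ be an MDP with finite state and action spaces, reward $r$, transition probabilities $p$, initial distribution $\mu$ (a row vector) and discount factor $\alpha\in(0,1)$. Let $D$ be the set of stationary deterministic policies, and let $P_d$ and $r_d$ be the transition matrix and reward vector of $d\in D$. We write $e$ for the all-ones vector and $\|\cdot\|$ for the maximum norm. Squares of vectors are taken entrywise. Standard facts on discounted MDPs are used freely (Puterman, 1994).

For a risk-aversion parameter $\beta>0$, the discounted mean, variance and mean-variance of $d$ are
$$
\eta_d=(1-\alpha)\mu(I-\alpha P_d)^{-1}r_d,\qquad
\zeta_d=(1-\alpha)\mu(I-\alpha P_d)^{-1}(r_d-\eta_de)^2,\qquad
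\xi_d=\eta_d-\beta\zeta_d .
$$
The goal is to attain $\xi^*=\max_d\xi_d$.

A pseudo mean $\lambda$ defines the reward $f_\lambda=r-\beta(r-\lambda)^2$ and the operators
$$
\mathcal T_{\lambda,d}u=(1-\alpha)f_{\lambda,d}+\alpha P_du,\qquad \mathcal T_\lambda u=\max_d\mathcal T_{\lambda,d}u .
$$
Let $u^*_\lambda$ be the fixed point of $\mathcal T_\lambda$. Expanding the square, as in Ma et al. (2022), gives the outer objective
$$
F(\lambda):=\mu u^*_\lambda=\max_{d\in D}\{\xi_d-\beta(\eta_d-\lambda)^2\},\qquad \max_\lambda F(\lambda)=\xi^*. \tag{1}
$$
A policy is *conserving at $\lambda$* if $\mathcal T_{\lambda,d}u^*_\lambda=u^*_\lambda$. It is a *local optimum* if it is conserving at its own mean $\eta_d$. This is the Bellman local-optimality equation of Ma et al. (2022).

It is convenient to remove the term $-\beta\lambda^2$, which is common to all actions. With $c=r^2/2-r/(2\beta)$, we have $f_\lambda=2\beta(\lambda r-c)-\beta\lambda^2$. Define
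$$
B_{\lambda,d}h=(1-\alpha)(\lambda r_d-c_d)+\alpha P_dh,\qquad B_\lambda h=\max_dB_{\lambda,d}h ,
$$
and let $h^*_\lambda$ be the fixed point of $B_\lambda$. Put $G(\lambda)=\mu h^*_\lambda$, so that $F=2\beta G-\beta\lambda^2$.

The function $G$ is the maximum of finitely many lines with slopes $\eta_d$. Denote its left and right derivatives by $\eta^-(\lambda)\le\eta^+(\lambda)$. Each is the mean of a policy conserving at $\lambda$: take one that is conserving along a sequence approaching $\lambda$ from the appropriate side. The one-sided derivatives of $F$ are $2\beta(\eta^\pm(\lambda)-\lambda)$. Hence every local maximizer of $F$ satisfies $\eta^\pm(\lambda)=\lambda$ and is the mean of a local optimum.

We call $\lambda$ *critical* if $\eta^-(\lambda)\le\lambda\le\eta^+(\lambda)$. There are finitely many critical points.

**Definition 2.1 (Unimodality).** An MDP is *unimodal* if all its local optima have the same mean $\lambda^*$.

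**Lemma 2.1 (Contraction of the outer map).** *In a unimodal MDP, $G$ has slope $\lambda^*$ near $\lambda^*$, this is the only critical point, and every policy conserving at $\lambda^*$ is globally optimal. Moreover, there are $\delta\in(0,1]$ and $\kappa\in[0,1)$ such that*
$$
|\eta^\pm(\lambda')-\lambda^*|\le\kappa|\lambda-\lambda^*|\qquad\text{whenever }|\lambda'-\lambda|\le\delta. \tag{2}
$$

*Proof.* If $\eta^+(\lambda)=\lambda$, then $\lambda=\lambda^*$. If $\eta^+(\lambda)>\lambda$, then $F$ has a local maximizer to the right of $\lambda$, so $\lambda<\lambda^*$. The symmetric statements hold for $\eta^-$. It follows that $\eta^\pm(\lambda^*)=\lambda^*$, that no other point is critical, and that $\lambda^*$ maximizes $F$. A policy conserving at $\lambda^*$ has mean $G'(\lambda^*)=\lambda^*$, so it attains $\xi^*$ by (1).

Every kink $b>\lambda^*$ of $G$ satisfies $\eta^+(b)<b$. Choose $\delta$ smaller than all the differences $b-\eta^+(b)$. Let $\lambda'\ge\lambda^*$. If $(\lambda^*,\lambda']$ contains no kink, the left side of (2) is zero. Otherwise its last kink $b$ satisfies
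$$
\lambda^*\le\eta^\pm(\lambda')\le\eta^+(b)<b-\delta\le\lambda .
$$
So (2) holds if $\kappa$ is at least each of the finitely many ratios $(\eta^+(b)-\lambda^*)/(b-\delta-\lambda^*)<1$. The case $\lambda'<\lambda^*$ is symmetric. ∎

By (2), the framework with exact inner solutions solves every unimodal MDP from every start. Any failure on this class is therefore due to optimism.

A *schedule* is a sequence $\gamma_0,\gamma_1,\ldots\in[0,1]$ with $\sum_k\gamma_k=\infty$. We set $\gamma_k=0$ for $k<0$.

> **Algorithm 1 (OVI with a schedule).** Given $u_0,v_0\in\mathbb R^{S}$ and $\lambda_0\in\mathbb R$, repeat for $k=0,1,\ldots$
>
> 1. Choose $d_k$ with $\mathcal T_{\lambda_k,d_k}u_k=\mathcal T_{\lambda_k}u_k$, and call this vector $u_{k+1}$.
> 2. Set $v_{k+1}=(1-\alpha)r_{d_k}+\alpha P_{d_k}v_k$ and $\hat\eta_k=\mu v_{k+1}$.
> 3. Set $\lambda_{k+1}=\lambda_k+\gamma_k(\hat\eta_k-\lambda_k)$.

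The optimistic value iteration in Algorithm 3 of Ma et al. (2022) is the case $\gamma_k\equiv1$. Schedules with values in $\{0,1\}$ give warm-started inner loops of prescribed lengths. Schedules with $\gamma_k\to0$ give two-timescale methods. Ties in Step 1 may be broken arbitrarily throughout.

In the proofs we replace $u_k$ by $h_k$, where $h_0=u_0/(2\beta)$ and $h_{k+1}=B_{\lambda_k}h_k$. The vector $u_k-2\beta h_k$ is a multiple of $e$, so the greedy policies are the same.

**Definition 2.2 (Quiet schedule).** A schedule is *quiet* if for every integer $n\ge1$ there is a finite interval $I$ of nonnegative integers with
$$
\sum_{k\in I}\gamma_k\ge n\qquad\text{and}\qquad\sum_{k\in I}\gamma_k(\gamma_{k-1}+\cdots+\gamma_{k-n})\le\frac1n. \tag{3}
$$

We call $\sum_{k\in I}\gamma_k$ the *mass* of $I$.

## 3. Convergence criterion and safeguarded value iteration

We first bound the error of the mean estimate. Next we show how to build MDPs on which OVI follows a prescribed recursion. These two tools give the two halves of the criterion. We then turn to MDPs with several local optima and to the safeguard.

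### 3.1. Error of the mean estimate

The recent motion of the pseudo mean is measured by
$$
\Gamma_k=\alpha^k+\sum_{t=1}^k\alpha^t\gamma_{k-t}.
$$
Let $R$ bound $|r|$, $\|v_0\|$ and $|\lambda_0|$. Then $\|v_k\|\le R$, $|\lambda_k|\le R$ and $|\lambda_{k+1}-\lambda_k|\le2R\gamma_k$. The sequence $h_k$ is bounded, and $\lambda\mapsto h^*_\lambda$ is $R$-Lipschitz. Below, $C$ denotes constants independent of $k$.

**Lemma 3.1 (Approximate slope).** *For every MDP and initialization there is $C$ such that, for all $k$ and all $\delta\in(0,1]$,*
$$
\eta^-(\lambda_k-\delta)-\frac{C\Gamma_k}{\delta}\le\hat\eta_k\le\eta^+(\lambda_k+\delta)+\frac{C\Gamma_k}{\delta}.
$$

*Proof.* Define $\ell_0(\lambda)=h_0+(\lambda-\lambda_0)v_0$ and $\ell_{k+1}(\lambda)=B_{\lambda,d_k}\ell_k(\lambda)$. Each $\ell_k$ is affine in $\lambda$ with slope $v_k$. For $|\lambda|\le R+1$, monotonicity and contraction give
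$$
\ell_{k+1}(\lambda)\le B_\lambda^{k+1}\ell_0(\lambda)\le h^*_\lambda+C\alpha^ke. \tag{4}
$$
Let $E_k=\|\ell_{k+1}(\lambda_k)-h_{k+1}\|+\|h_{k+1}-h^*_{\lambda_k}\|$. For $k\ge1$,
$$
E_k\le\alpha\|\ell_k(\lambda_k)-h_k\|+\alpha\|h_k-h^*_{\lambda_k}\|\le\alpha E_{k-1}+4\alpha R^2\gamma_{k-1}.
$$
Hence $E_k\le C\Gamma_k$. Multiplying (4) by $\mu$ now gives
$$
G(\lambda)\ge G(\lambda_k)+\hat\eta_k(\lambda-\lambda_k)-C\Gamma_k .
$$
Take $\lambda=\lambda_k\pm\delta$ and use the convexity of $G$. ∎

### 3.2. Realization of prescribed recursions

At iteration $k$, OVI values a reward that lies $t$ epochs ahead with the old pseudo mean $\lambda_{k-t}$. The timing of rewards can therefore encode any finite linear filter of past pseudo means.

Take a finite action set $\mathcal A$ containing an action $0$, an integer $n\ge1$, and real numbers $a_{i,t}$ and $q_i$. Define the *scores* and their slopes by
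$$
s_i(k)=\sum_{t=0}^na_{i,t}\lambda_{k-t}-q_i,\qquad \bar a_i=\sum_{t=0}^na_{i,t},\qquad i\in\mathcal A .
$$
In the MDPs below only one state $o$ offers a choice, and $A(o)=\mathcal A$. We identify policies with actions and write $Q_k(i)=(B_{\lambda_k,i}h_k)(o)$, so that $d_k$ maximizes $Q_k$.

An *instance* consists of $(r,p,\mu)$ and $(u_0,v_0,\lambda_0)$, with $S,A,\alpha,\beta$ and the schedule fixed. A property holds *robustly* if it holds for all instances in a neighborhood and for all tie-breaking rules. Every such neighborhood contains MDPs whose transition probabilities are all positive.

**Lemma 3.2 (Realization).** *Fix $\alpha$, $\beta$, a schedule, scores as above, an integer $N>n$ and reals $\theta_1,\ldots,\theta_{N-1}$. Put $\theta_0=(1-\alpha)/(2\beta)$. There is an instance with $u_0=v_0=0$ and $\lambda_0=0$ such that every instance within a sufficiently small distance $\varepsilon$ of it has the following properties. The constants in $O(\varepsilon)$ are independent of $k$ and of tie-breaking.*

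*(a) The policies conserving at $\lambda$ are the maximizers among lines whose coefficients are within $O(\varepsilon)$ of those of $\bar a_i\lambda-q_i$. Also $\eta_i=\bar a_i+O(\varepsilon)$ and, up to a common constant, $\xi_i=\beta\bar a_i^2-2\beta q_i+O(\varepsilon)$.*

*(b) For $k<N$, $\hat\eta_k=\theta_k+O(\varepsilon)$.*

*(c) For $k\ge N$, $\hat\eta_k=\bar a_{d_k}+O(\varepsilon)$ and $Q_k(i)-Q_k(j)=s_i(k)-s_j(k)+O(\varepsilon)$.*

*(d) If $i$ and $j$ are both conserving at $b$, then for $k\ge N$,*
$$
Q_k(i)-Q_k(j)=\sum_{t=0}^n(a_{i,t}-a_{j,t})(\lambda_{k-t}-b)+O(\varepsilon)\max_{0\le t\le N}\big(|\lambda_{k-t}-b|+\|h_{k-t}-h^*_b\|\big).
$$

*Proof.* First, we construct the MDP. Set $a_{i,t}=0$ for $t>n$. Choose $m_0,\ldots,m_N$ with
$$
\sum_{t=0}^k(a_{0,t}+m_t)=\theta_k\quad(k<N),\qquad\sum_{t=0}^Nm_t=0,
$$
and let $\rho_{i,t}=(a_{i,t}+m_t)/((1-\alpha)\alpha^t)$.

The process starts at $o$. Action $i$ earns $\rho_{i,0}$, and a fair coin then selects one of two paths of $N$ states reserved for that action. The rewards at depth $t$ on the two paths are $\rho_{i,t}\pm\sigma_{i,t}$. All paths end in a common absorbing state $\dagger$ with reward $0$.

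Let $q_{i,t}$ be $(1-\alpha)\alpha^t$ times the expectation of $c$ at depth $t$ under action $i$. The spread $\sigma_{i,t}$ adds $\sigma_{i,t}^2/2$ to this expectation and leaves the mean reward unchanged. From zero initialization,
$$
Q_k(i)=\sum_{t=0}^{\min(k,N)}\big[(a_{i,t}+m_t)\lambda_{k-t}-q_{i,t}\big],\qquad
\hat\eta_k=\sum_{t=0}^{\min(k,N)}(a_{d_k,t}+m_t). \tag{5}
$$

At $k=0$ the greedy actions minimize $c$. Since $\rho_{0,0}=1/(2\beta)$ is the unique minimizer of $r^2/2-r/(2\beta)$, they all have this reward, and $\hat\eta_0=\theta_0$.

The numbers $\theta_k$ determine the intended values of $\lambda_1,\ldots,\lambda_{N-1}$. Set all spreads at depths below $N$ to zero, except for $\sigma_{i,1}$ with $i\ne0$. Make these so large that action $0$ is strictly greedy for $1\le k<N$ along the intended values. Then choose the spreads $\sigma_{i,N}$ so that $\sum_tq_{i,t}-q_i$ is the same for all $i$. By (5), statements (a)–(c) hold for $\varepsilon=0$.

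Second, we perturb the instance. A policy is conserving exactly when its value at $o$ is maximal. That value is affine in $\lambda$, with coefficients that depend smoothly on the data, as do $\eta_i$ and $\xi_i$. This gives (a). Statement (b) concerns finitely many iterations. The choices for $1\le k<N$ are strict, and the actions tied at $k=0$ have equal unperturbed rewards, so (b) persists.

For (c), note that all iterates are bounded uniformly in $k$ and $\varepsilon$. In $Q_k(i)$, replace $r,c,p$ by their unperturbed values, at a cost $O(\varepsilon)$. Unperturbed transitions never enter $o$, and at every other state
$$
h_k=(1-\alpha)(\lambda_{k-1}r-c)+\alpha Ph_{k-1}.
$$
Substitute this identity and again replace the coefficients by their unperturbed values. After $N$ substitutions we obtain (5), an error $O(\varepsilon)$, and a remainder $\alpha^{N+1}h_{k-N}(\dagger)$ common to all actions. The same expansion applies to $\hat\eta_k$. Its remainder is $O(\varepsilon)$ because $|v_{k+1}(\dagger)|\le\alpha|v_k(\dagger)|+O(\varepsilon)$.

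For (d), let $y_k=h_k-h^*_b$. A conserving action $i$ satisfies
$$
Q_k(i)-h^*_b(o)=(1-\alpha)(\lambda_k-b)r(o,i)+\alpha\,p(\cdot\mid o,i)\,y_k .
$$
Away from $o$ we have $y_k=(1-\alpha)(\lambda_{k-1}-b)r+\alpha Py_{k-1}$. Expand as before. These equations have no constant term, so the replacement at depth $t$ costs only $O(\varepsilon)(|\lambda_{k-t}-b|+\|y_{k-t}\|)$. ∎

### 3.3. Convergence criterion

**Theorem 3.3 (Exact criterion for schedules).** *Fix $\alpha\in(0,1)$, $\beta>0$ and a schedule.*

*(a) If the schedule is quiet, then on every unimodal MDP and from every initialization, $\lambda_k\to\lambda^*$ and $d_k$ is globally optimal for all large $k$.*

*(b) If the schedule is not quiet, there is an MDP with exactly one local optimum on which OVI from zero initialization has $\xi_{d_k}\le\xi^*-\beta$ for all large $k$. Both properties hold robustly.*

*Proof of (a).* First, we show that $\lambda_k$ makes long visits near $\lambda^*$. Let $x_k=\lambda_k-\lambda^*$. Lemmas 2.1 and 3.1 give $|\hat\eta_k-\lambda^*|\le\kappa|x_k|+C\Gamma_k$, and therefore
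$$
|x_{k+1}|\le\big(1-(1-\kappa)\gamma_k\big)|x_k|+C\gamma_k\Gamma_k. \tag{6}
$$
Take an interval satisfying (3) with $3n$ in place of $n$. Shorten it so that its mass lies in $[3n,3n+1]$, and then delete its first $n$ indices. The remaining interval $I$ has mass at least $2n$, and all its indices are at least $n$. For these indices, $\Gamma_k\le\sum_{t=1}^n\gamma_{k-t}+\alpha^n/(1-\alpha)$.

Each of the last $n$ indices $k$ of $I$ is preceded within $I$ by mass at least $n$. At these indices, (6) gives
$$
|x_k|\le2R\exp(-(1-\kappa)n)+C\Big(\frac1{3n}+\frac{(3n+1)\alpha^n}{1-\alpha}\Big).
$$
The right side tends to zero with $n$. Thus, for every $\epsilon>0$, the bound $|x_k|\le\epsilon$ holds on arbitrarily long runs of consecutive iterations.

Second, we show that a sufficiently long visit never ends. If $|x_j|\le\epsilon$ for $k-m\le j\le k$, then $\|h_k-h^*_{\lambda^*}\|\le R\epsilon+C\alpha^m$. Actions that are not conserving at $\lambda^*$ fall short by a positive amount. Hence, for small $\epsilon$ and large $m$, the policy $d_k$ is conserving at $\lambda^*$. Fix such $\epsilon$ and $m$, with $2R\alpha^m\le\epsilon$.

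Suppose that $d_{k-l},\ldots,d_k$ are all conserving at $\lambda^*$. Consider the nonstationary policy that uses $d_k,d_{k-1},\ldots,d_{k-l}$ and then repeats $d_{k-l}$ forever. Its value for the reward $\lambda r-c$ is a line that lies below $G$ and touches it at $\lambda^*$. Its mean is therefore $G'(\lambda^*)=\lambda^*$. Unrolling Step 2 of the algorithm shows that
$$
|\hat\eta_k-\lambda^*|\le2R\alpha^{l}. \tag{7}
$$

Now let $|x_j|\le\epsilon$ for $k-2m\le j\le k$. Then (7) holds with $l=m$, so $|x_{k+1}|\le\epsilon$ for any $\gamma_k\in[0,1]$. By induction, all later policies are conserving at $\lambda^*$ and hence globally optimal. Letting $l$ grow in (7) gives $\hat\eta_k\to\lambda^*$. Since $\sum\gamma_k=\infty$, it follows that $\lambda_k\to\lambda^*$. ∎

*Proof of (b).* Choose $n$ for which no interval satisfies (3). Set $H=4n+6$ and $\tau=1/(2n^2(n+1))$. Choose an integer $J$ with
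$$
\frac{J-1-H}{2n^2}>H+2n+2, \tag{8}
$$
and set $K=3(J^2+2)/\tau$.

We use *regular* actions $j=0,\ldots,J$ with scores
$$
s_j(k)=j\lambda_k-\tfrac12j^2-j=\tfrac12(\lambda_k-1)^2-\tfrac12(\lambda_k-1-j)^2 .
$$
They lead the pseudo mean down towards $0$ at bounded speed. We add $2n$ *decoy* actions with scores
$$
s_J(k)-1\pm K(\lambda_{k-t+1}-\lambda_{k-t}),\qquad t=1,\ldots,n .
$$
Each decoy has slope $J$ and is attractive only after the pseudo mean has moved.

Take $N>n$ with $\gamma_{N-1}>0$, and choose the $\theta_k$ so that $\lambda_N=H+1$. Apply Lemma 3.2 and let $\varepsilon$ be small.

For a constant pseudo mean, each decoy lies $1$ below action $J$. At $\lambda=j\ge1$, action $j$ lies $1/2$ below action $j-1$. By Lemma 3.2(a), only action $0$ can be a local optimum, and it is one because a local optimum exists. The same lemma shows that every other policy has mean-variance at most $\xi_0-2\beta+O(\varepsilon)$. It remains to prove that action $0$ is never chosen for $k\ge N$.

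By Lemma 3.2(c), $\lambda_k\le J+1$ for all $k\ge N$. Suppose $k\ge N$ and $\lambda_k\ge2$. If a regular action $j$ is chosen, then $|\lambda_k-1-j|\le\frac12+O(\varepsilon)$, so $j\ge1$ and $\lambda_k-2\le\hat\eta_k\le\lambda_k-\frac13$. If a decoy is chosen, then $\hat\eta_k\ge J-1$. Moreover, $s_j(k)-s_J(k)\le J^2/2$ for every regular $j$. Consequently:

1. Action $0$ is not chosen, and $\lambda_{k+1}\ge\lambda_k-2\gamma_k$.
2. If $\lambda_k\le H$, then $|\lambda_{k+1}-\lambda_k|\ge\gamma_k/3$.
3. If $|\lambda_{k-t+1}-\lambda_{k-t}|\ge\tau/3$ for some $1\le t\le n$, then a decoy is chosen.

Let $k_0\ge N$ satisfy $\lambda_{k_0}\ge H$, as $k_0=N$ does. Let $I=[k_0+n+1,k_1]$ be the shortest interval with this left end and mass at least $n$. Its mass is at most $n+1$, so $[k_0,k_1]$ has mass at most $2n+2$. By property 1 and induction,
$$
\lambda_k\ge H-4n-4=2\qquad(k_0\le k\le k_1+1). \tag{9}
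$$

We claim that $\lambda_k\ge H$ again for some $k\in(k_0,k_1+1]$. Suppose not. Let $I'$ consist of the $k\in I$ with $\gamma_{k-t}\ge\tau$ for some $1\le t\le n$. Since $I$ violates (3),
$$
\frac1n<n\sum_{k\in I'}\gamma_k+n\tau(n+1),\qquad\text{so}\qquad\sum_{k\in I'}\gamma_k>\frac1{2n^2}.
$$
For $k\in I'$, property 2 applies at the index $k-t>k_0$, and property 3 then forces a decoy at $k$. Thus $\lambda_{k+1}-\lambda_k\ge\gamma_k(J-1-H)$ on $I'$. Using property 1 on the rest of $I$, and then (8),
$$
\lambda_{k_1+1}-\lambda_{k_0+n+1}>\frac{J-1-H}{2n^2}-2(n+1)>H .
$$
Together with (9), this contradicts $\lambda_{k_1+1}<H$.

Repeating the argument from each return gives $\lambda_k\ge2$ for all $k\ge N$. By property 1, action $0$ is never chosen again. ∎

**Corollary 3.4 (Common schedules).** *Call a schedule safe if the conclusion of Theorem 3.3(a) holds.*

1. *No periodic schedule is safe. In particular, no fixed inner-loop length is safe, whatever fixed damping is used.*
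2. *A nonincreasing schedule is safe if and only if $\gamma_k\to0$.*
3. *Full updates after inner loops of lengths $L_1,L_2,\ldots$ are safe if and only if, for every $n$, some $n$ consecutive loops all have length at least $n$.*

*Proof.* In the periodic case, and in the nonincreasing case with positive limit, there are $n_0$ and $s>0$ with $\gamma_{k-1}+\cdots+\gamma_{k-n_0}\ge s$ for all $k\ge n_0$. For $n>n_0$, the second sum in (3) is then at least $s(n-n_0)$ whenever the first is at least $n$. So (3) fails for large $n$.

If $\gamma_k\to0$, any sufficiently late interval with mass in $[n,n+1]$ satisfies (3).

For a $\{0,1\}$-valued schedule and $n\ge2$, condition (3) asks for $n$ successive updates, each with no other update in the preceding $n$ iterations. This gives statement 3. ∎

**Remark 1 (Average inner effort does not decide safety).** The loop lengths $1,2,1,4,1,8,\ldots$ are unsafe, although their average tends to infinity. In contrast, updating after each sweep independently with probability $0.99$ gives a safe schedule almost surely. Safety here is an asymptotic property and carries no bound on running time.

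### 3.4. MDPs with several local optima

A critical point with $\eta^-(b)<b<\eta^+(b)$ is a strict local minimum of $F$. The exact outer update pushes away from it on both sides, at a speed that does not vanish near $b$. One might therefore expect slow OVI to converge to it only in exceptional cases. The next theorem shows otherwise.

Part (a) is a standard two-timescale conclusion (compare Borkar, 1997; Benaïm et al., 2005). We include it to show which failures remain possible.

**Theorem 3.5 (Capture by a local minimum).** *Fix $\alpha$, $\beta$ and a schedule with $\gamma_k\to0$.*

*(a) On every MDP, $\lambda_k$ converges to a critical point.*

*(b) Suppose also that $\gamma_k>0$ and $\gamma_{k+1}/\gamma_k\to1$, as for $\gamma_k=(k+1)^{-\nu}$ with $0<\nu\le1$. There is an MDP with four policies on which, robustly from zero initialization, $\lambda_k=b+O(\gamma_k)$ for a strict local minimizer $b$ of $F$, and $d_k$ is not a local optimum for any large $k$.*

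*Proof of (a).* Here $\Gamma_k\to0$. Let $\lambda$ be noncritical. By Lemma 3.1, when $k$ is large and $\lambda_k$ is near $\lambda$, the difference $\hat\eta_k-\lambda_k$ has a fixed sign and is bounded away from zero. Since the steps vanish, $\lambda$ is eventually crossed in at most one direction. Since $\sum\gamma_k=\infty$, it cannot be the limit. Noncritical points are dense, so $\liminf\lambda_k=\limsup\lambda_k$, and this limit is critical. ∎

*Proof of (b).* First, we specify the instance. Let
$$
(g_1,\ldots,g_{10})=(-18,\,3,\,2,\,-16,\,-20,\,16,\,18,\,2,\,-16,\,-21),\qquad\sum_tg_t=-50,
$$
and take the scores
$$
\begin{aligned}
s_0(k)&=-3\lambda_k, & s_1(k)&=7\lambda_k+20\sum_{t=1}^{10}g_t(\lambda_{k-t+1}-\lambda_{k-t}),\\
s_2(k)&=-5\lambda_k-2, & s_3(k)&=9\lambda_k-2 .
\end{aligned}
$$
Let $N$ be large. For $1\le t\le10$, put $z_{N-t}=1$ if $t\in\{2,5,8\}$ and $z_{N-t}=0$ otherwise, and let $\theta_{N-t}=10z_{N-t}-3$. Set $\theta_k=0$ for $1\le k<N-11$, and choose $\theta_{N-11}$ so that $\lambda_N=0$. This is possible because $0<\gamma_k<1$ for $k\ge N-11$. Apply Lemma 3.2, and write $z_k=d_k$ for $k\ge N$.

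By Lemma 3.2(a), actions $0$ and $1$ are both conserving at a point $b=O(\varepsilon)$. Their means are close to $-3$ and $7$, so $b$ is a strict local minimizer of $F$. Neither action is a local optimum, since action $2$ beats action $0$ near $\lambda=-3$ and action $3$ beats action $1$ near $\lambda=7$.

Put $X_k=(\lambda_k-b)/\gamma_k$. It suffices to prove that $|X_k|\le12$ and $z_k\in\{0,1\}$ for all $k\ge N$.

Second, we derive the rescaled dynamics. Let
$$
\omega=\sup_{k\ge N-10}\big(\gamma_k+|\gamma_k/\gamma_{k+1}-1|\big),
$$
which tends to zero as $N$ grows. Solving Step 3 backwards from $N$ shows that, for small $\omega$ and $\varepsilon$, we have $|X_j|\le7$ for $N-10\le j\le N$ and $|X_N|\le3$.

Let $k\ge N$. Assume inductively that $|X_j|\le12$ for $N-10\le j\le k$, and that $z_j\in\{0,1\}$ for $N-10\le j<k$. Then $|\lambda_k|\le12\omega+O(\varepsilon)$. By Lemma 3.2(c), action $0$ beats actions $2$ and $3$, so $z_k\in\{0,1\}$.

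We also have $|\lambda_j-b|\le C\gamma_j$ for all $0\le j\le k$, and
$$
\|h_{j+1}-h^*_b\|\le\alpha\|h_j-h^*_b\|+R|\lambda_j-b| .
$$
Since $\alpha\gamma_j/\gamma_{j+1}\to\alpha<1$, this yields $\|h_j-h^*_b\|\le C\gamma_j$ for $j\le k$. The ratios $\gamma_{k-t}/\gamma_k$ with $t\le N$ are bounded. So the error in Lemma 3.2(d) is $O(\varepsilon)\gamma_k$, with a constant that may depend on $N$ and the schedule but not on $k$.

For $N-10\le j\le k$, Lemma 3.2(b) and (c) give
$$
\lambda_{j+1}-\lambda_j=\gamma_j\big(10z_j-3-\gamma_jX_j+O(\varepsilon)\big).
$$
Combining this with Lemma 3.2(d), we obtain
$$
X_{k+1}\approx X_k+10z_k-3,\qquad
\frac{Q_k(1)-Q_k(0)}{10\gamma_k}\approx X_k+20W_k,\qquad
W_k:=15+\sum_{t=1}^{10}g_tz_{k-t}. \tag{10}
$$
Each error in (10) is at most an absolute constant times $\omega$, plus $O(\varepsilon)$. Choose $N$ first and $\varepsilon$ second, so that each error is at most $1/100$.

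Third, we follow the choices. If the integer $W_k$ is nonzero, then (10) and $|X_k|\le12$ force $z_k=1$ for $W_k>0$ and $z_k=0$ for $W_k<0$. Let $Z_k=\{1\le t\le10:z_{k-t}=1\}$. At time $N$ this set is $\{2,5,8\}$, for which $W_k=0$. The two possible choices at this set lead to the following forced continuations.

| Choice at $\{2,5,8\}$ | Following sets $Z_k$ | $W_k$ | $z_k$ |
|---|---|---|---|
| 0 | {3,6,9} | 17 | 1 |
| | {1,4,7,10} | −22 | 0 |
| 1 | {1,3,6,9} | −1 | 0 |
| | {2,4,7,10} | −1 | 0 |
| | {3,5,8} | −1 | 0 |
| | {4,6,9} | −1 | 0 |
| | {5,7,10} | −8 | 0 |
| | {6,8} | 33 | 1 |
| | {1,7,9} | −1 | 0 |
| | {2,8,10} | −1 | 0 |
| | {3,9} | 1 | 1 |
| | {1,4,10} | −40 | 0 |
| | {2,5} | −2 | 0 |
| | {3,6} | 33 | 1 |
| | {1,4,7} | −1 | 0 |

Both continuations return to $\{2,5,8\}$. Counting the initial choice, the increments $10z_k-3$ sum to $+1$ on the first loop and to $-2$ on the second. All their partial sums lie in $[-8,8]$.

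Suppose $|X_k|\le3$ at a visit to $\{2,5,8\}$. Then $|X|\le12$ throughout the ensuing loop, so the induction hypothesis is maintained. By (10), the first loop can be chosen only if $X_k\le1/100$, and the second only if $X_k\ge-1/100$. In either case $X\in[-2.2,1.2]$ at the next visit. This completes the induction. ∎

**Remark 2 (Source of the attraction).** The rule for $z_k$ is a threshold recurrence with memory, of the type introduced by Caianiello (1961). Its weights are chosen so that a step away from $b$ sets off a larger movement back. For methods that use the current subgradient, avoidance of repelling points is studied in terms of the noise (Pemantle, 1990; Schechtman, 2021), and Li and Hu (2026) give a counterexample with bounded noise. The attraction in Theorem 3.5 involves no noise and is produced by the lag of the inner iteration.

### 3.5. Safeguarded value iteration

The failures above rely on values computed with outdated pseudo means. The standard value iteration of Ma et al. (2022) stores first and second moments $(v,w)$, from which the value at any pseudo mean is
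$$
U_\lambda(v,w)=v-\beta(w-2\lambda v+\lambda^2e).
$$
We use this representation and allow each state to reject its backup. The idea of retaining an old affine function when its backup is worse at the current point appears in point-based value iteration for partially observable MDPs (Spaan and Vlassis, 2005). From now on, $R=\max|r|$.

> **Algorithm 2 (Safeguarded OVI).** Start from the exact moments of any policy, or from $v_0=0$ and $w_0=(3R^2+2R+R/\beta)e$. Repeat for $k=0,1,\ldots$
>
> 1. Set $\lambda_k=\mu v_k$ and $u_k=U_{\lambda_k}(v_k,w_k)$. Choose $d_k$ with $\mathcal T_{\lambda_k,d_k}u_k=\mathcal T_{\lambda_k}u_k$.
> 2. Set $v'=(1-\alpha)r_{d_k}+\alpha P_{d_k}v_k$ and $w'=(1-\alpha)r_{d_k}^2+\alpha P_{d_k}w_k$.
> 3. At each state $x$, let $(v_{k+1},w_{k+1})(x)$ be $(v',w')(x)$ if $U_{\lambda_k}(v',w')(x)\ge u_k(x)$, and $(v_k,w_k)(x)$ otherwise.

Write $\hat\xi_k=\mu u_k$. An optional *test* after iteration $k$ evaluates $d_k$ exactly and stops if it is a local optimum. Otherwise, if $\xi_{d_k}>\hat\xi_{k+1}$, the test replaces $(v_{k+1},w_{k+1})$ by the exact moments of $d_k$.

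**Theorem 3.6 (Convergence without a schedule).**

*(a) Without tests, on every MDP, $\hat\xi_k$ is nondecreasing, $\lambda_k$ converges to a critical point $\bar\lambda$, and $u_k\to u^*_{\bar\lambda}$. If the MDP is unimodal, $d_k$ is globally optimal for all large $k$.*

*(b) If tests are scheduled at any infinite set of iterations, however sparse, the algorithm stops at a local optimum on every MDP.*

*Proof.* Write $U^k_\lambda=U_\lambda(v_k,w_k)$. We have $\|v_k\|\le R$ and
$$
U^k_\lambda\le u^*_\lambda\qquad(|\lambda|\le R+1). \tag{11}
$$
For $k=0$, (11) is clear for the moments of a policy, and the other initialization satisfies $U^0_\lambda\le(\min f_\lambda)e$. It is preserved state by state because $U_\lambda(v',w')=\mathcal T_{\lambda,d_k}U^k_\lambda$ for every $\lambda$.

Steps 1 and 3 give
$$
\mu U^k_\lambda=\hat\xi_k-\beta(\lambda-\lambda_k)^2,\qquad U^{k+1}_{\lambda_k}=\max\{u_k,\mathcal T_{\lambda_k}u_k\}. \tag{12}
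$$
Hence $\hat\xi_{k+1}\ge\hat\xi_k+\beta(\lambda_{k+1}-\lambda_k)^2$. By (11), $\hat\xi_k\le\xi^*$. So $\hat\xi_k$ converges and $\lambda_{k+1}-\lambda_k\to0$.

Let $E_k=\|u^*_{\lambda_k}-u_k\|$. By (11) and (12), $\|u^*_{\lambda_k}-U^{k+1}_{\lambda_k}\|\le\alpha E_k$. The map $\lambda\mapsto u^*_\lambda-U^{k+1}_\lambda$ is $4\beta R$-Lipschitz, since the quadratic terms cancel. Therefore
$$
E_{k+1}\le\alpha E_k+4\beta R|\lambda_{k+1}-\lambda_k| ,
$$
and $E_k\to0$.

Every limit point of $\lambda_k$ thus solves $F(\lambda)=\lim\hat\xi_k$. By (1), this equation has finitely many solutions. Since the increments vanish, $\lambda_k$ converges to one of them, $\bar\lambda$, and $u_k\to u^*_{\bar\lambda}$. Passing to the limit in (11) and (12) gives $F(\lambda)\ge F(\bar\lambda)-\beta(\lambda-\bar\lambda)^2$ near $\bar\lambda$, so $\bar\lambda$ is critical. For large $k$ the greedy policy $d_k$ is conserving at $\bar\lambda$. Lemma 2.1 now completes (a).

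For (b), suppose the algorithm never stops. A replacement preserves (11) and raises $\hat\xi_{k+1}$ to $\xi_{d_k}$. Each policy therefore causes at most one replacement, and the proof of (a) applies after the last one. At every sufficiently late test, $d_k$ is conserving at $\bar\lambda$ and causes no replacement, so
$$
F(\bar\lambda)+\beta(\eta_{d_k}-\bar\lambda)^2=\xi_{d_k}\le\hat\xi_{k+1}\le F(\bar\lambda).
$$
Thus $\eta_{d_k}=\bar\lambda$. Then $d_k$ is a local optimum and the test stops the algorithm, a contradiction. ∎

## 4. Numerical example

The following example can be checked by hand. Let $\alpha=1/2$ and $\beta=1/7$. There are three states, and the process starts in state 1.

- In state 1, the action *hold* earns $0$ and leads to state 3. The action *invest* earns $-1$ and leads to state 2.
- State 2 earns $6$ and leads to state 3.
- State 3 is absorbing and earns $0$.

Holding has $(\eta,\zeta,\xi)=(0,0,0)$, and investing has $(\eta,\zeta,\xi)=(1,\,17/2,\,-3/14)$. At a fixed pseudo mean, the advantage of investing is $(4\lambda-5)/14$. This is negative at both means, so holding is the only local optimum.

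Run Algorithm 1 with $\gamma_k\equiv1$, $u_0=v_0=0$ and $\lambda_0=1$. For $k\ge1$, the outlay is valued at $\lambda_k$ and the payoff at $\lambda_{k-1}$. The computed advantage of investing is then $(6\lambda_{k-1}-2\lambda_k-5)/14$.

| $k$ | $\lambda_k$ | Computed advantage | $d_k$ |
|---|---|---|---|
| 0 | 1 | −5/7 | hold |
| 1 | 0 | 1/14 | invest |
| 2 | 1 | −1/2 | hold |
| 3 | 0 | 1/14 | invest |

The last two rows repeat forever, so the stopping rule $\lambda_{k+1}=\lambda_k$ is never met. An oscillating pseudo mean makes an uneven reward stream look less risky than it is, and choosing that stream sustains the oscillation. Algorithm 2, started from the moments of investing so that again $\lambda_0=1$, switches to holding in its first iteration and stays there.

## 5. Summary and outlook

Optimistic mean-variance value iteration solves every unimodal MDP exactly when its schedule is quiet. This excludes the full update after every sweep and all other periodic schedules. With several local optima, the usual vanishing step sizes make the pseudo mean converge, but the limit can be a local minimum on an open set of MDPs. A statewise safeguard solves the unimodal case with no schedule, and arbitrarily rare policy evaluations then yield a local optimum in general.

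The criterion concerns exact sweeps and schedules fixed in advance. It remains open which schedules reach a local optimum on generic MDPs with several local optima, and how the criterion changes when backups are sampled, as in Q-learning.
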